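# Rare events produce the 0.234 rule without high dimension. Application to the outer stage of nested simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the tuning of two Metropolis samplers used by Fort, Gobet and Moulines to simulate a Gaussian vector conditioned on a rare set. For the sampler with reversible proposal and a convex set, we show that the relaxation time and all asymptotic variances agree with those of an explicit diffusion, up to a non-asymptotic additive error. We then let the event become rare. Under a mild curvature condition, we obtain exact equivalents, uniformly in the dimension $d\ge2$. The optimal acceptance rate converges to the constant $0.234\ldots$ of Roberts, Gelman and Gilks, already in dimension two. For the second sampler, which is centered at the most likely point of the rare set, it converges to $0$. The results apply to baskets with any number of assets.

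KEYWORDS: rare event, optimal scaling, spectral gap, preconditioned Crank–Nicolson sampler

AMS CLASSIFICATION: 65C40, 60J22, 65C05

## 1 Introduction

**Statement of the problem.** Fort, Gobet and Moulines [FGM17] estimate

$$\mathcal I=\mathbb E\,[f(Y,\phi_\star(Y))\mid Y\in\mathcal A],\qquad \phi_\star(Y)=\mathbb E[R\mid Y],$$

when $p=\mathbb P(Y\in\mathcal A)$ is small. They run $M$ steps of a Markov chain targeting the law $\mu$ of $Y$ given $\{Y\in\mathcal A\}$, and regress on $L$ basis functions along its path. For a standard Gaussian $Y$, their kernel $\mathsf P_{\rm GL}$ proposes $\rho x+\sqrt{1-\rho^2}\,Z$, with $Z$ standard Gaussian, and rejects proposals outside $\mathcal A$. A second kernel $\mathsf P_{\rm NR}$ recenters the proposal at a point of $\mathcal A$.

Suppose that the chain is stationary, that $f$ is $C_f$-Lipschitz in its second variable, and that $\mathrm{Var}(R\mid Y)\le\sigma^2$. Theorems 1 and 4 of [FGM17] then bound the root mean squared error by

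$$C_f\Big(\frac{\sigma^2L}{M}+\|\psi_\star-\phi_\star\|^2_{L_2(\mu)}\Big)^{1/2}+\sqrt{\frac CM},\tag{1.1}$$

where $\psi_\star$ is the projection of $\phi_\star$ on the basis. The sampler enters only through $C$, the asymptotic variance of $f(\cdot,\phi_\star)$. To select $\rho$, [FGM17, Section 3] aims at an acceptance rate of $0.234$ for both kernels.

This number comes from the random walk Metropolis algorithm as the dimension tends to infinity [RGG97]. That argument does not apply here: for a half-space, the acceptance rate of $\mathsf P_{\rm GL}$ does not depend on the dimension at all. The large parameter is the rarity of the event. We therefore ask: *which acceptance rate is optimal as $p\to0$?*

For $\mathsf P_{\rm GL}$ and smooth convex sets, the answer is the same constant $0.234\ldots$. The heuristic reason is as follows. Let $a$ be the distance from $0$ to $\mathcal A$, and take $\sqrt{1-\rho^2}=\ell/a$. In units of $1/a$, the distance from the current point to $\partial\mathcal A$ is almost a standard exponential variable, and a proposal adds $\ell Z_1-\ell^2/2$ to it. The acceptance rate is thus close to

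$$\mathbb E\big[1\wedge e^{\ell Z_1-\ell^2/2}\big]=2\Phi(-\ell/2),$$

where $\Phi$ is the standard Gaussian distribution function. Meanwhile the chain diffuses along the boundary, at a speed proportional to $2\ell^2\Phi(-\ell/2)$. This is the function maximized in [RGG97].

The results are stated in Section 2, applied in Section 3 and proved in Section 4.

**Applications.** The event that a basket of log-normal assets falls below a low level is convex in the Gaussian factors. Its curvature is bounded in terms of the volatilities alone, so our results hold uniformly in the number of assets. The kernel $\mathsf P_{\rm GL}$ is also a standard move of subset simulation in structural reliability [PBZS15, AP16].

**Literature background and our contributions.** The kernel $\mathsf P_{\rm GL}$ is the shaker with rejection of [GL15], a case of the preconditioned Crank–Nicolson algorithm [CRSW13]. Acceptance rates for subset simulation have been recommended on numerical grounds [ZBAK12, PBZS15]. Spectral gap bounds for Crank–Nicolson samplers are proved in [HSV14, ALPW24, KR26]; they are not exact equivalents, which are needed to locate an optimal acceptance rate. The scaling results of [NRY12] for discontinuous targets and of [SG26] for spheres let the dimension grow. The gap asymptotics of [DLM11] concern small steps in a fixed domain, where the acceptance rate tends to one.

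The closest work is [BRTP18], which proves diffusion and jump limits for the random walk Metropolis algorithm on smooth densities concentrating near a linear subspace. There, $0.234$ appears when the codimension tends to infinity, and the curved case is left as a conjecture. In codimension one the optimal rate is $0$, which anticipates our conclusion for $\mathsf P_{\rm NR}$.

To our knowledge, the rare-event limit has not been analyzed before. We treat curved boundaries with no assumed limit shape, uniformly in the dimension. We also obtain the relaxation time and asymptotic variances of the chains themselves, which a diffusion limit does not provide. Three ingredients are borrowed: the chain of accepted moves [KLS97], the use of Gaussian conditional laws to compare a chain with a diffusion [CCSW22, KVZ24], and the div–curl integration by parts of homogenization theory [Mur78].

## 2 Samplers and convergence results

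After a linear change of variables, $Y\sim\mathcal N_d(0,I_d)$. Throughout, $\mathcal A$ is closed and convex, with non-empty interior. Let $y_\star$ be its closest point to the origin, and set $a=|y_\star|$. We choose coordinates so that $y_\star=ae_1$. If $a>0$, then $\mathcal A\subset\{x_1\ge a\}$ and $p\le e^{-a^2/2}$.

We write $\mu(u)=\int u\,d\mu$, and $\|\cdot\|$ for the $L_2(\mu)$ norm. The space $H^1$ consists of the functions in $L_2(\mu)$ whose weak gradient is in $L_2(\mu)$. Restrictions of functions in $C_c^\infty(\mathbb R^d)$ are dense in it.

### 2.1 Algorithms

Let $\rho\in[0,1)$, $\delta=\sqrt{1-\rho^2}$ and $c\in\{0,1\}$. From $x\in\mathcal A$, the sampler proposes

$$z=m(x)+\delta Z,\qquad m(x)=\rho x+c(1-\rho)y_\star,\qquad Z\sim\mathcal N_d(0,I_d).$$

It moves to $z$ with probability $\mathbf 1_{\mathcal A}(z)\,e^{-ca(z_1-x_1)_+}$, and otherwise stays at $x$. Call this kernel $\mathsf P$. It is $\mathsf P_{\rm GL}$ when $c=0$, and $\mathsf P_{\rm NR}$ centered at $y_\star$ when $c=1$.

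Let $\alpha(x)$ be the probability of accepting from $x$, and let $\underline\alpha=\inf_{\mathcal A}\alpha$. The *acceptance rate* is $\mu(\alpha)$.

The operator $\mathsf P$ is self-adjoint and non-negative on $L_2(\mu)$ (see Section 4.1). For a centered $g\in L_2(\mu)$, set

$$\mathsf T(g)=\sum_{j\ge0}\mu(g\,\mathsf P^jg),\qquad \tau=\sup_{\mu(g)=0,\ \|g\|=1}\mathsf T(g).$$

The *relaxation time* $\tau$ is the inverse of the spectral gap. At stationarity, $M$ times the variance of the ergodic average of $g$ increases to $2\mathsf T(g)-\|g\|^2$. For $g=f(\cdot,\phi_\star)-\mathcal I$, this limit is the constant $C$ in (1.1).

For a positive bounded weight $w$, the corresponding quantities for a reflected diffusion are

$$\mathsf N_w(g)=\sup_{u\in H^1}\big\{2\mu(gu)-\mu(w|\nabla u|^2)\big\},\qquad K_w=\sup_{\mu(g)=0,\ \|g\|=1}\mathsf N_w(g).$$

Equivalently, $K_w$ is the best constant in $\mathrm{Var}_\mu(u)\le K_w\,\mu(w|\nabla u|^2)$. In particular $K:=K_1$ is the Poincaré constant of $\mu$, and $K\le1$ by [BL76]. Neither $K$ nor $\mathsf N_1$ depends on the sampler.

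### 2.2 A non-asymptotic comparison

**Theorem 1.** *Let $\mathsf P=\mathsf P_{\rm GL}$ and assume $\underline\alpha>0$. Then, for every centered $g\in L_2(\mu)$,*

$$\Big|\mathsf T(g)-\frac{2\,\mathsf N_\alpha(g)}{1-\rho^2}\Big|\le2\,\mu\Big(\frac{g^2}{\alpha}\Big),\qquad\qquad\Big|\tau-\frac{2K_\alpha}{1-\rho^2}\Big|\le\frac2{\underline\alpha}.$$

*Proof.* See Section 4.1. □

The assumption $\underline\alpha>0$ is condition (ii) of [FGM17, Corollary 3]. No smoothness of $\mathcal A$ is required, and $\rho$ need not be close to one.

### 2.3 Convergence results in the rare-event limit

We now consider a sequence of convex sets $\mathcal A_n\subset\mathbb R^{d_n}$. The dimensions $d_n\ge2$ are arbitrary: they may be constant or grow at any speed. The index $n$ is usually omitted.

**(Hyp)** We have $a_n\to\infty$, the boundary $\partial\mathcal A_n$ is $C^2$, and there are positive numbers $H_n=o(a_n)$ such that

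(i) at each point of $\partial\mathcal A_n$, the sum of the principal curvatures is at most $H_n$;

(ii) each point of $\partial\mathcal A_n$ belongs to a closed ball of radius $1/H_n$ contained in $\mathcal A_n$.

Set $\ell_n=a_n\sqrt{1-\rho_n^2}$ and

$$A_0(\ell)=2\Phi(-\ell/2),\qquad A_1(\ell)=2e^{\ell^2/2}\Phi(-\ell),\qquad h_c(\ell)=\ell^2A_c(\ell).$$

**Theorem 2.** *Assume (Hyp) and $\ell_n\to\ell\in(0,\infty)$. Let $c\in\{0,1\}$. Then*

*(a) $\mu(\alpha)\to A_c(\ell)$;*

*(b) $a^2K\to\infty$ and*

$$\tau\sim\frac{2a^2K}{h_c(\ell)};$$

*(c) for non-zero centered functions $g=g_n\in L_2(\mu)$, we have $\mathsf T(g)/\|g\|^2\to\infty$ if and only if $a^2\mathsf N_1(g)/\|g\|^2\to\infty$, and in that case*

$$\mathsf T(g)\sim\frac{2a^2\,\mathsf N_1(g)}{h_c(\ell)}.$$

*Proof.* See Section 4.2. □

In both equivalents, the numerator depends only on the problem and the denominator only on the sampler. By (c), whenever the autocorrelation time of $f(\cdot,\phi_\star)$ diverges, the constant $C$ in (1.1) is asymptotically proportional to $1/h_c(\ell)$. This requires no regularity of $f$ or $\phi_\star$.

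### 2.4 Asymptotically optimal tuning of $\rho$

The function $h_0$ is strictly log-concave and tends to zero at $0$ and at infinity. Its unique maximizer $\ell_\star$ satisfies

$$\ell_\star\approx2.381,\qquad A_0(\ell_\star)\approx0.234,\qquad h_0(\ell_\star)\approx1.326.$$

The next result optimizes over all $\rho\in[0,1)$, with no scaling imposed in advance.

**Corollary 3.** *Assume (Hyp).*

*(a) For $\mathsf P_{\rm GL}$, we have $\inf_\rho\tau\sim2a^2K/h_0(\ell_\star)$. A sequence $(\rho_n)$ satisfies $\tau\sim\inf_\rho\tau$ if and only if its acceptance rate converges to $A_0(\ell_\star)\approx0.234$.*

*(b) For $\mathsf P_{\rm NR}$, we have $\inf_\rho\tau=o(a^2K)$. The acceptance rate tends to $0$ for every sequence $(\rho_n)$ such that $\tau=O(\inf_\rho\tau)$.*

*Proof.* See Section 4.3. □

Since $K\le1$ and $a^2\le2\log(1/p)$, the optimally tuned $\mathsf P_{\rm GL}$ satisfies

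$$\tau\le\Big(\frac4{h_0(\ell_\star)}+o(1)\Big)\log\frac1p,\qquad \frac4{h_0(\ell_\star)}\approx3.02.\tag{2.1}$$

If $\mathsf P_{\rm NR}$ is also tuned to $0.234$, then $\ell\approx3.1$ and it is about $1.7$ times faster than $\mathsf P_{\rm GL}$. By (b), this tuning nevertheless loses an unbounded factor.

## 3 Application: three families of rare sets

### 3.1 Half-spaces

Let $\mathcal A=\{x_1\ge a\}$ with $d\ge2$. This is the event that a geometric average of log-normal assets is low. Then (Hyp) holds, $K=1$ and $a^2\sim2\log(1/p)$, so (2.1) is an equality.

For $\mathsf P_{\rm NR}$ with $\rho=0$, the inequality $x_1\ge a$ gives $\mathsf P(x,\cdot)\ge pe^{a^2/2}\mu$. Hence

$$\tau\le e^{-a^2/2}/p\sim\sqrt{4\pi\log(1/p)},$$

whereas tuning the same kernel to $0.234$ gives a relaxation time of order $\log(1/p)$.

### 3.2 Baskets of log-normal assets

Let $d\ge2$, take weights $w_i>0$ with $\sum_iw_i=1$, and set

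$$G(y)=\log\sum_iw_ie^{\langle\sigma_i;y\rangle},\qquad \mathcal A=\{G\le\log s_\star\},\qquad s_\star<1.$$

Assume that every convex combination of the vectors $\sigma_i$ has norm in a fixed interval $[\underline\sigma,\overline\sigma]$, with $\underline\sigma>0$.

The gradient $\nabla G$ is such a combination. The Hessian $\nabla^2G$ is a covariance matrix with trace at most $\overline\sigma^2$. So $\mathcal A$ is convex, and its principal curvatures sum to at most $H=\overline\sigma^2/\underline\sigma$. The inequality

$$G(y+z)\le G(y)+\langle\nabla G(y);z\rangle+\overline\sigma^2|z|^2/2$$

provides an inner ball of radius $1/H$ at each boundary point. Finally $a\ge\log(1/s_\star)/\overline\sigma$.

Thus (Hyp) holds as $s_\star\to0$, however the weights and the numbers of assets and factors vary.

### 3.3 Corners

The curvature condition cannot be dropped. Fix a closed convex cone $\mathcal C\subset\mathbb R^k$ with non-empty interior, such that $s_1>0$ for all $s\in\mathcal C\setminus\{0\}$. Let $S$ have density proportional to $e^{-s_1}\mathbf 1_{\mathcal C}(s)$, let $Z\sim\mathcal N_k(0,I_k)$ be independent of $S$, and set

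$$A_{\mathcal C}(\ell)=\mathbb P\big(S+\ell Z-\ell^2e_1/2\in\mathcal C\big).$$

**Proposition 4.** *Let $\mathcal A=(ae_1+\mathcal C)\times\mathbb R^{d-k}$ and $\mathsf P=\mathsf P_{\rm GL}$, with $a\to\infty$ and $\ell_n\to\ell\in(0,\infty)$. Then $\mu(\alpha)\to A_{\mathcal C}(\ell)$. If $d=k$, then $\tau$ remains bounded. If $d>k$, then $\tau\sim2a^2/(\ell^2A_{\mathcal C}(\ell))$.*

*Proof.* See Section 4.4. □

For an orthant with diagonal $e_1$, we get $A_{\mathcal C}(\ell)=\big(2\Phi(-\ell/(2\sqrt k))\big)^k$. The acceptance rate that maximizes $\ell^2A_{\mathcal C}(\ell)$ is about $0.204$ for $k=2$. As $k\to\infty$ it tends to $e^{-2}$, the value found in [NRY12].

The two rare sets in the experiments of [FGM17] are a half-line and a planar wedge, so they have $d=k$. For such sets, there is no slow direction and Corollary 3 does not apply. Adding a single unconstrained risk factor raises the relaxation time from order $1$ to order $\log(1/p)$.

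## 4 Proofs of the results of Sections 2 and 3

We use the following published results. The constants $C_1$ and $C_2$ are universal; in particular they do not depend on the dimension.

**(F1)** [BL76] If a probability density is the product of a log-concave function and a Gaussian density with covariance $s^2I_d$, then $\mathrm{Var}(u)\le s^2\,\mathbb E|\nabla u|^2$ under this law.

**(F2)** [Mil09] For every log-concave probability density, there is a 1-Lipschitz function $u$ such that the Poincaré constant is at most $C_1\mathrm{Var}(u)$.

**(F3)** [DL04] Let $\mathcal A$ be convex with $C^2$ boundary. If $g\in L_2(\mu)$ and $v\in H^1$ satisfy

$$\mu(\langle\nabla v;\nabla u\rangle)=\mu(gu)\qquad\text{for all }u\in H^1,\tag{4.1}$$

then the components of $\nabla v$ are in $H^1$, and $\|\nabla^2v\|\le C_2\|g\|$.

### 4.1 Proof of Theorem 1

Until the last paragraph of this subsection, $c\in\{0,1\}$ is arbitrary. Let $\varphi_\delta$ be the density of $\mathcal N_d(0,\delta^2I_d)$, and set

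$$\kappa(x,z)=\varphi_\delta(z-m(x))\,e^{-ca(z_1-x_1)_+}\mathbf 1_{\mathcal A}(z),\qquad \mathsf Ju(x)=\frac1{\alpha(x)}\int\kappa(x,z)u(z)\,dz.$$

Then $\mathsf J$ is the kernel of accepted moves, and $\mathsf Pu=\alpha\,\mathsf Ju+(1-\alpha)u$.

The measure $\mu(dx)\kappa(x,z)dz$ is proportional to

$$\mathbf 1_{\mathcal A}(x)\mathbf 1_{\mathcal A}(z)\,\min(e^{-cax_1},e^{-caz_1})\,\Gamma(dx,dz),$$

where $\Gamma$ is the Gaussian law with marginals $\mathcal N_d(cy_\star,I_d)$ and cross-covariance $\rho I_d$. Since $\rho\ge0$, $\Gamma$ defines a symmetric non-negative bilinear form. Writing $\min(r,r')=\int_0^\infty\mathbf 1_{s<r}\mathbf 1_{s<r'}\,ds$, we see that the displayed measure does too. Therefore $\mathsf J$ is self-adjoint on $L_2(\alpha\mu)$ with spectrum in $[0,1]$, and the same holds for $\mathsf P$ on $L_2(\mu)$.

Set $\mathcal E(u)=\mu(u(u-\mathsf Pu))=\mu(\alpha u(u-\mathsf Ju))$. By the spectral theorem,

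$$\mathsf T(g)=\sup_{u\in L_2(\mu)}\{2\mu(gu)-\mathcal E(u)\},\qquad \mathrm{Var}_\mu(u)\le\tau\,\mathcal E(u).\tag{4.2}$$

By density, the supremum may be restricted to bounded $u$. Let $\mathcal Vu=\mathsf J(u^2)-(\mathsf Ju)^2$. Expanding the squares gives

$$\mu(\alpha\mathcal Vu)=\mu\big(\alpha u(u-\mathsf J^2u)\big),\qquad \mathcal E(u)=\tfrac12\mu(\alpha\mathcal Vu)+\tfrac12\mu\big(\alpha(u-\mathsf Ju)^2\big).\tag{4.3}$$

**Lemma 1.** *For $v\in H^1$,*

$$\mathcal E(v)\le\delta^2\mu(\alpha|\nabla v|^2),\qquad \mathcal E(\mathsf Jv)+\tfrac12\mu\big(\alpha(v-\mathsf Jv)^2\big)\le\tfrac{\delta^2}2\mu(\alpha|\nabla v|^2).\tag{4.4}$$

*For bounded $u$, we have $\mathsf Ju\in H^1$ and, for every unit vector $e$,*

$$\delta\,|\langle e;\nabla\mathsf Ju\rangle|\le\big(1+c\,a\delta\,|\langle e;e_1\rangle|\big)\sqrt{\mathcal Vu}.\tag{4.5}$$

*Proof.* Since $\mathcal A$ is convex, (F1) applies to $\mathsf J(x,\cdot)$ with $s=\delta$. It gives $\mathcal Vv\le\delta^2\mathsf J|\nabla v|^2$ for smooth $v$. Integrating against the invariant measure $\alpha\mu$, and then using density, we get

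$$\mu(\alpha\mathcal Vv)\le\delta^2\mu(\alpha|\nabla v|^2),\qquad v\in H^1.$$

Now (4.4) follows from the first identity in (4.3) and the spectral theorem, because for $j\in[0,1]$,

$$1-j\le1-j^2,\qquad j^2(1-j)+\tfrac12(1-j)^2=\tfrac12(1-j^2)-j(1-j)^2\le\tfrac12(1-j^2).$$

The function $\kappa(\cdot,z)$ is locally Lipschitz, with a Lipschitz constant that is integrable in $z$. We may therefore differentiate under the integral. With $X'\sim\mathsf J(x,\cdot)$, this gives

$$\nabla\mathsf Ju(x)=\mathrm{Cov}\Big(u(X'),\ \frac\rho{\delta^2}X'+c\,a\,\mathbf 1_{X_1'>x_1}\,e_1\Big).$$

By (F1), $\mathrm{Var}\langle e;X'\rangle\le\delta^2$. The Cauchy–Schwarz inequality yields (4.5). In particular $\nabla\mathsf Ju$ is bounded. □

We claim that

$$\frac2{\delta^2}\mathsf N_\alpha(g)-2\mu\Big(\frac{g^2}\alpha\Big)\ \le\ \mathsf T(g)\ \le\ \sup_{u\text{ bounded}}\Big\{2\mu(g\,\mathsf Ju)-\tfrac12\mu(\alpha\mathcal Vu)\Big\}+2\mu\Big(\frac{g^2}\alpha\Big).\tag{4.6}$$

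Both sides use the elementary bound $2gr-\alpha r^2/2\le2g^2/\alpha$. For the right inequality, insert (4.3) into (4.2) and take $r=u-\mathsf Ju$. For the left one, take $r=v-\mathsf Jv$ and use (4.4):

$$2\mu(gv)-\tfrac{\delta^2}2\mu(\alpha|\nabla v|^2)\le2\mu(g\,\mathsf Jv)-\mathcal E(\mathsf Jv)+2\mu(g^2/\alpha)\le\mathsf T(g)+2\mu(g^2/\alpha).$$

The supremum of the first expression over $v\in H^1$ is $2\mathsf N_\alpha(g)/\delta^2$.

Now let $c=0$. Then (4.5) gives $\mathcal Vu\ge\delta^2|\nabla\mathsf Ju|^2$, so the supremum in (4.6) is at most $2\mathsf N_\alpha(g)/\delta^2$. This proves the first bound of Theorem 1. The second follows by taking suprema over $g$. □

### 4.2 Proof of Theorem 2

Let $D$ be the signed distance to $\partial\mathcal A$, counted positive inside. It is concave and 1-Lipschitz on $\mathbb R^d$. By convexity and (Hyp)(ii), each point of $\{D<1/H\}$ has a unique nearest boundary point.

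On that set, $D$ is $C^2$ and $\nu=\nabla D$ is a unit vector. The eigenvalues of $-\nabla^2D$ are $0$ and $k_i/(1-k_iD)$, where the $k_i\ge0$ are the principal curvatures at the nearest point [GT01, Section 14.6]. Hence

$$|\nabla^2D|\le-\Delta D\le2H\qquad\text{on }\{D\le1/(2H)\}.\tag{4.7}$$

Outside $\{D<1/H\}$ we put $\nu=e_1$. For $x\in\mathcal A$, define

$$t=aD(x),\qquad q=\frac{x_1-\langle x;\nu\rangle}a.$$

For fixed $r$, the layer $\{t\le r\}$ is contained in $\{D\le1/(2H)\}$ when $n$ is large. On this layer, concavity gives $0=D(y_\star)\le D(x)+\langle\nu;y_\star-x\rangle$. Therefore

$$q\ge\frac{x_1-a-D(x)}a+(1-\nu_1).$$

Both terms are non-negative, since $\mathcal A\subset\{x_1\ge a\}$. So, along any sequence of points,

$$t=O(1),\ q\to0\quad\Longrightarrow\quad|\nu-e_1|\to0,\quad \frac{x_1}a\to1,\quad\frac{\langle x;\nu\rangle}a\to1.\tag{4.8}$$

Define the continuous function

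$$\alpha_c(s)=\mathbb E\Big[\mathbf 1_{\{s+\ell Z_1\ge(1-c)\ell^2/2\}}\,e^{-c\ell(Z_1)_+}\Big],\qquad s\ge0.$$

The integral $\int_0^\infty\alpha_c(s)e^{-s}ds$ equals $\mathbb E[1\wedge e^{\ell Z_1-\ell^2/2}]$ if $c=0$, and $\mathbb E\,e^{-\ell|Z_1|}$ if $c=1$. In both cases it is $A_c(\ell)$, which we abbreviate to $A$.

**Lemma 2.** *We have $\liminf\underline\alpha>0$. Along any sequence of points with $t=O(1)$ and $q\to0$, we have $\alpha(x)-\alpha_c(t)\to0$.*

*Proof.* We first show that

$$\sup_{y\in\mathbb R^d}\big|\mathbb P(y+\delta Z\in\mathcal A)-\Phi(D(y)/\delta)\big|\to0.\tag{4.9}$$

Let $\theta(s)=s$ for $s\le0$, $\theta(s)=s-Hs^2$ on $[0,1/(2H)]$, and $\theta(s)=1/(4H)$ beyond. The function $\widetilde D=\theta(D)$ is concave, and $\mathcal A=\{\widetilde D\ge0\}$. Its gradient is Lipschitz with norm at most one, and $-\Delta\widetilde D\le4H$ almost everywhere by (4.7). Thus the remainder

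$$\eta=\widetilde D(y)+\delta\langle\nabla\widetilde D(y);Z\rangle-\widetilde D(y+\delta Z)$$

is non-negative, and the heat equation gives $\mathbb E\eta\le2H\delta^2=o(\delta)$.

Consider any sequence of points with $D(y)/\delta\to s\in[-\infty,\infty]$. Since $H\delta\to0$, we have $\widetilde D(y)/\delta\to s$, and $|\nabla\widetilde D(y)|\to1$ if $s$ is finite. Therefore $\mathbb P(\widetilde D(y+\delta Z)\ge0)\to\Phi(s)$. A subsequence argument gives (4.9).

Next, concavity gives $D(\rho x+(1-\rho)y_\star)\ge\rho D(x)$. As $D$ is 1-Lipschitz,

$$\frac{D(m(x))}\delta\ge\frac{\rho t}{\ell_n}-\frac{(1-c)\ell_n}{1+\rho}\qquad\text{for all }x\in\mathcal A.\tag{4.10}$$

For $c=0$, (4.9) and (4.10) give $\liminf\underline\alpha\ge\Phi(-\ell/2)$. For $c=1$, they show that the proposal is in $\mathcal A$ with probability at least $1/2-o(1)$. Moreover $m(x)_1\le x_1$, so the exponential acceptance factor is at least $e^{-\ell_n}$ on $\{Z_1\le1\}$. Hence $\liminf\underline\alpha\ge e^{-\ell}(\Phi(1)-1/2)$.

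For the second assertion, we may assume $t\to t_\infty$. Put $s=t_\infty/\ell-(1-c)\ell/2$. By (4.9) and (4.10), the event $E=\{m(x)+\delta Z\in\mathcal A\}$ has probability at least $\Phi(s)-o(1)$. On the other hand, concavity at $x$ and (4.8) give

$$\frac{D(m(x)+\delta Z)}\delta\le\frac t{\ell_n}-\frac{\ell_n}{1+\rho}\Big(\frac{\langle x;\nu\rangle}a-c\nu_1\Big)+\langle\nu;Z\rangle=s+o(1)+\langle\nu;Z\rangle.$$

Since $|\nu-e_1|\to0$, these two facts show that the symmetric difference of $E$ and $\{s+Z_1\ge0\}$ has probability $o(1)$. Finally, for $c=1$ the proposal $z$ satisfies

$$a(z_1-x_1)=\ell_nZ_1-\frac{\ell_n^2}{1+\rho}\Big(\frac{x_1}a-1\Big)\longrightarrow\ell Z_1.$$

Bounded convergence completes the proof. □

The next lemma says that $t$ is asymptotically exponential under any slowly varying perturbation of $\mu$. It also writes centered functions of $t$ as approximate divergences.

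**Lemma 3.** *Let $\omega=\omega_n\in H^1$ satisfy $\|\omega\|=1$ and $\|\nabla\omega\|=o(a)$, and set $\pi=\omega^2\mu$.*

*(a) Under $\pi$, $q\to0$ in probability, and $t$ converges in law to a standard exponential variable.*

*(b) Let $\beta:[0,\infty)\to[0,1]$ be continuous, let $\bar\beta=\int_0^\infty\beta(s)e^{-s}ds$, and fix $r\ge1$. For large $n$ there is a Lipschitz function $\zeta$, vanishing on $\partial\mathcal A$, such that*

$$|\zeta|\le\frac1a,\qquad|\langle\nabla\zeta;z\rangle|\le3|\langle\nu;z\rangle|\mathbf 1_{t<r}+\frac{|z|}{a^2}\quad(z\in\mathbb R^d),$$

*and such that $b=x_1\zeta-\partial_1\zeta$ satisfies $\limsup_n\pi\big((\beta(t)-\bar\beta-b)^2\big)\le4/r$.*

*Proof.* Let $F$ be a bounded Lipschitz vector field such that $\langle F;\nu\rangle\le0$ on $\partial\mathcal A$ and $\langle x;F\rangle-\operatorname{div}F$ is bounded below. As $\nu$ is the inner normal, the divergence theorem gives

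$$\pi\big(\langle x;F\rangle-\operatorname{div}F\big)\le2\,\sup|F|\;\|\omega\|\,\|\nabla\omega\|.\tag{4.11}$$

This holds first for smooth compactly supported $\omega$, and then for $\omega\in H^1$ by Fatou's lemma.

Let $\chi(s)=(1-s/r)_+$ and take $F=e_1-\chi(t)\nu$. On the boundary, $\langle F;\nu\rangle=\nu_1-1\le0$. Moreover $|F|\le2$, $\operatorname{div}F\le a/r+2H$, and

$$\langle x;F\rangle=(1-\chi(t))x_1+a\chi(t)q\ge a\big(1-\chi(t)+\chi(t)q\big).$$

So (4.11) yields

$$\limsup_n\,\pi\big(1-\chi(t)+\chi(t)q\big)\le1/r.\tag{4.12}$$

Both $\pi(t\ge r/2)$ and $\pi(q\mathbf 1_{t<r/2})$ are therefore at most $2/r+o(1)$. Since $r$ is arbitrary, $t$ is tight and $q\to0$ in probability.

For (b), let $\xi_0(s)=\int_0^\infty(\beta(s+s')-\bar\beta)e^{-s'}ds'$. Then $\xi_0(0)=0$, $|\xi_0|\le1$ and $\xi_0-\xi_0'=\beta-\bar\beta$. The function $\xi=\chi\xi_0$ satisfies

$$|\xi|\le1,\qquad|\xi'|\le3,\qquad|\beta-\bar\beta-(\xi-\xi')|\le1-\chi+1/r.$$

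Take $\zeta=\xi(t)/x_1$. Then

$$\nabla\zeta=\xi'(t)\frac a{x_1}\nu-\frac{\xi(t)}{x_1^2}e_1,\qquad b=\xi(t)-\xi'(t)\frac{a\nu_1}{x_1}+\frac{\xi(t)}{x_1^2}.$$

The bounds on $\zeta$ and $\nabla\zeta$ follow from $x_1\ge a$. The difference $b-(\xi-\xi')(t)$ is uniformly bounded, and it tends to $0$ in $\pi$-probability by (4.8). With (4.12), we get

$$\limsup_n\pi\big((\beta(t)-\bar\beta-b)^2\big)\le2/r+2/r^2\le4/r.$$

Finally, (4.11) with $F=\pm\zeta e_1$ gives $\pi(b)\to0$. Hence $\limsup_n|\pi(\beta(t))-\bar\beta|\le2/\sqrt r$ for every $r$. This is the convergence in law in (a). □

Lemmas 2 and 3(a) imply that, for every such $\pi$,

$$\pi\big((\alpha-\alpha_c(t))^2\big)\to0,\qquad\pi(\alpha)\to A.\tag{4.13}$$

The choice $\omega=1$ proves Theorem 2(a).

The next lemma replaces $\alpha$ by its mean in the weighted energy. Only one of the two functions has to vary slowly.

**Lemma 4.** *Let $v$ and $g$ satisfy (4.1), with $\|\nabla v\|=1$ and $\|g\|=o(a)$. Then $\|\partial_1v\|\to0$ and*

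$$\sup_{u\in H^1,\ \|\nabla u\|\le1}\big|\mu\big((\alpha-A)\langle\nabla v;\nabla u\rangle\big)\big|\to0.$$

*Proof.* Put $W=\nabla v$ and $W_\nu=\langle\nu;W\rangle$. By (F3), $\|\nabla^2v\|=o(a)$. So Lemma 3 applies to $\omega=|W|$, that is, to $\pi=|W|^2\mu$.

Fix $r\ge1$ and let $\chi$ be as above. Testing (4.1) against $\chi(t)W_\nu$ gives

$$\frac ar\,\mu(W_\nu^2\mathbf 1_{t<r})=\mu\big(\chi(t)\langle W;\nabla W_\nu\rangle\big)-\mu\big(\chi(t)W_\nu\,g\big).$$

On $\{t<r\}$, (4.7) gives $|\nabla W_\nu|\le|\nabla^2v|+2H|W|$. The right side is thus at most $\|\nabla^2v\|+2H+\|g\|=o(a)$, and

$$\|W_\nu\mathbf 1_{t<r}\|\to0.\tag{4.14}$$

Now

$$\|\partial_1v\|^2\le2\|W_\nu\mathbf 1_{t<r}\|^2+2\pi\big(|\nu-e_1|^2\mathbf 1_{t<r}\big)+\pi(t\ge r).$$

Let $n\to\infty$ and then $r\to\infty$. By Lemma 3(a) and (4.8), we obtain $\|\partial_1v\|\to0$.

For the second claim, it suffices to consider $u\in C_c^\infty(\mathbb R^d)$ with $\|\nabla u\|\le1$. Take $\zeta$ and $b$ from Lemma 3(b), with $\beta=\alpha_c$. Since $\zeta$ vanishes on $\partial\mathcal A$, integration by parts in $x_1$ gives

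$$\mu\big(b\langle W;\nabla u\rangle\big)=\mu\big(\zeta\langle\partial_1W;\nabla u\rangle\big)+\mu\big(\zeta\langle W;\nabla\partial_1u\rangle\big).$$

Testing (4.1) against $\zeta\partial_1u$ removes the second derivatives of $u$:

$$\mu\big(\zeta\langle W;\nabla\partial_1u\rangle\big)=\mu(\zeta g\,\partial_1u)-\mu\big(\langle W;\nabla\zeta\rangle\,\partial_1u\big).$$

Therefore

$$\big|\mu\big(b\langle W;\nabla u\rangle\big)\big|\le\frac{\|\nabla^2v\|+\|g\|}a+3\|W_\nu\mathbf 1_{t<r}\|+\frac1{a^2}.$$

This bound does not depend on $u$, and it tends to $0$ by (4.14). On the other hand, the Cauchy–Schwarz inequality, (4.13) and Lemma 3(b) give

$$\big|\mu\big((\alpha-A-b)\langle W;\nabla u\rangle\big)\big|\le\pi\big((\alpha-A-b)^2\big)^{1/2}\le2/\sqrt r+o(1).$$

Add the two bounds and let $r\to\infty$. □

The assumption $d\ge2$ is used only in the following lemma.

**Lemma 5.** *We have $a^2K\to\infty$.*

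*Proof.* Fix $r>0$ and put $z=re_2/a$. By (4.7), on any fixed layer $\{t\le r'\}$ and for large $n$,

$$aD(x\pm z)\ge t-r|\nu_2|-Hr^2/a.$$

By Lemma 3(a) with $\omega=1$ and by (4.8), the set $B=\{x\in\mathcal A:x+z\in\mathcal A,\ x-z\in\mathcal A\}$ satisfies $\mu(B)\to1$.

Let $E=B\cap\{|x_2-\mu(x_2)|<r/(2a)\}$. The sets $E$, $E+z$ and $E-z$ are disjoint subsets of $\mathcal A$. The Gaussian density satisfies

$$\varphi_1(x+z)+\varphi_1(x-z)\ge2e^{-|z|^2/2}\varphi_1(x),$$

so $\mu(E)\le1/3+o(1)$. Consequently $a^2K\ge a^2\mathrm{Var}_\mu(x_2)\ge r^2/6-o(1)$. Since $r$ is arbitrary, the lemma follows. □

*Proof of Theorem 2(c).* For bounded $u$, set $s(u)=\delta^{-1}\mu(\alpha\mathcal Vu)^{1/2}$. Write $\nabla'=(\partial_2,\dots,\partial_d)$. By (4.5) and Lemma 2, there is a constant $C_3$ such that, for large $n$ and all $u$,

$$\mu\big(\alpha|\nabla'\mathsf Ju|^2\big)\le s(u)^2,\qquad\|\nabla\mathsf Ju\|\le C_3\,s(u).\tag{4.15}$$

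In particular $\mu(g\,\mathsf Ju)\le C_3\,\mathsf N_1(g)^{1/2}s(u)$. Insert this into (4.6), and use (4.2) and (4.4) for a lower bound. We obtain

$$\frac{\mathsf N_1(g)}{\delta^2}\le\mathsf T(g)\le\frac{2C_3^2\,\mathsf N_1(g)}{\delta^2}+\frac{2\|g\|^2}{\underline\alpha}.\tag{4.16}$$

This proves that the two divergence conditions in (c) are equivalent.

Assume that they hold, and normalize $g$ so that $\mathsf N_1(g)=1$. Then $\|g\|=o(a)$, and hence $\delta^2\mu(g^2/\alpha)\to0$. By the Lax–Milgram theorem, (4.1) has a solution $v$. It satisfies $\|\nabla v\|^2=\mu(gv)=1$, so Lemma 4 applies. Taking $u=v$ there gives $\mu(\alpha|\nabla v|^2)\to A$.

Since $\mathsf N_\alpha(g)\ge\mu(gv)^2/\mu(\alpha|\nabla v|^2)$, the left inequality of (4.6) yields

$$\liminf\delta^2\mathsf T(g)\ge2/A.$$

Conversely, by (4.1), both parts of Lemma 4, and (4.15), we have uniformly in bounded $u$

$$A\,\mu(g\,\mathsf Ju)=A\,\mu\big(\langle\nabla v;\nabla\mathsf Ju\rangle\big)=\mu\big(\alpha\langle\nabla'v;\nabla'\mathsf Ju\rangle\big)+o(1)\,s(u)\le\big(\sqrt A+o(1)\big)s(u).$$

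The supremum in (4.6) is therefore at most

$$\sup_{s\ge0}\Big\{2\big(A^{-1/2}+o(1)\big)s-\frac{\delta^2s^2}2\Big\}=\frac{2+o(1)}{\delta^2A}.$$

Hence $\mathsf T(g)\sim2/(\delta^2A)\sim2a^2/h_c(\ell)$. □

*Proof of Theorem 2(b).* The first claim is Lemma 5. Choose centered functions $g$ with $\|g\|=1$ and $\mathsf N_1(g)\sim K$. By Lemma 5, part (c) applies to them, so

$$\tau\ge(1+o(1))\,2a^2K/h_c(\ell)\to\infty.$$

By (4.16), $\tau$ is finite for large $n$. Choose now centered functions $g$ with $\|g\|=1$ and $\mathsf T(g)\sim\tau$. Part (c) applies again, and $\mathsf N_1(g)\le K$ gives the reverse inequality. □

### 4.3 Proof of Corollary 3

(a) Let $u$ be the function given by (F2) for $\mu$. By (4.2) and (4.4), for every $\rho$,

$$K\le C_1\mathrm{Var}_\mu(u)\le C_1\tau\delta^2\mu(\alpha).$$

We have $p\,\mu(\alpha)=\mathbb P(Y\in\mathcal A,\ \rho Y+\delta Z\in\mathcal A)$. By Gaussian hypercontractivity [Nel73], this probability is at most $p^{2/(1+\rho)}$. Since $p\le e^{-a^2/2}$ and $(1-\rho)/(1+\rho)\ge\delta^2/4$, we get $\mu(\alpha)\le e^{-\ell_n^2/8}$. Thus

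$$a^2K/\tau\le C_1\ell_n^2\,e^{-\ell_n^2/8}.$$

Set $h_0(0)=h_0(\infty)=0$. The last bound and Theorem 2(b) show that $2a^2K/\tau\to h_0(\ell)$ along any subsequence with $\ell_n\to\ell\in[0,\infty]$. This gives the equivalent of $\inf_\rho\tau$. It also shows that $\tau\sim\inf_\rho\tau$ if and only if $\ell_n\to\ell_\star$.

By the Hermite expansion of $\mathbf 1_{\mathcal A}$, the rate $\mu(\alpha)$ is non-decreasing in $\rho$. Since $A_0$ is strictly decreasing, Theorem 2(a) shows that $\ell_n\to\ell_\star$ if and only if $\mu(\alpha)\to A_0(\ell_\star)$.

(b) As $\ell\to\infty$, $h_1(\ell)\sim\ell\sqrt{2/\pi}$ is unbounded. Theorem 2(b) therefore gives $\inf_\rho\tau=o(a^2K)$.

By (4.2) and (4.4), $\tau\ge K/\delta^2=a^2K/\ell_n^2$ for every $\rho$. So $\tau=O(\inf_\rho\tau)$ forces $\ell_n\to\infty$. By reversibility, half of the accepted moves increase $x_1$. The first coordinate of the proposal has density at most $1/(\delta\sqrt{2\pi})$. Hence

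$$\mu(\alpha)\le\frac2{\delta\sqrt{2\pi}}\int_0^\infty e^{-as}\,ds=\frac{\sqrt{2/\pi}}{\ell_n}\to0.\qquad\square$$

### 4.4 Proof of Proposition 4

Write $x=(ae_1+s/a,\,w)$, with $s\in\mathcal C$ and $w\in\mathbb R^{d-k}$. Under $\mu$, the variables $s$ and $w$ are independent, and $w$ is standard Gaussian. The density of $s$ is proportional to $e^{-s_1-|s|^2/(2a^2)}\mathbf 1_{\mathcal C}(s)$.

Since $s_1/|s|$ is bounded below on $\mathcal C\setminus\{0\}$ by a positive constant, the law of $s$ converges in total variation to that of $S$, with bounded second moments. By (F2), the first $k$ coordinates of $x$ have Poincaré constant $O(a^{-2})$.

The acceptance probability is

$$\alpha(x)=\mathbb P\Big(\rho s+\ell_nZ-\frac{\ell_n^2}{1+\rho}e_1\in\mathcal C\Big),$$

so $\mu(\alpha)\to A_{\mathcal C}(\ell)$. Since $\mathcal C+\mathcal C\subset\mathcal C$, the function $\alpha$ is smallest at $s=0$, and hence $\liminf\underline\alpha>0$. Theorem 1 now gives

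$$\tau=2K_\alpha/\delta^2+O(1).$$

If $d=k$, then $K_\alpha\le K/\underline\alpha=O(a^{-2})$, and $\tau$ is bounded.

If $d>k$, the test function $w_1$ gives $K_\alpha\ge1/\mu(\alpha)$. Conversely, for $u\in H^1$, let $\bar u(w)=\mathbb E_\mu[\alpha u\mid w]/\mu(\alpha)$. As $\alpha$ does not depend on $w$, Jensen's inequality gives

$$\mu(\alpha)\|\nabla\bar u\|^2\le\mu(\alpha|\nabla u|^2).$$

Moreover $|\bar u-\mathbb E_\mu[u\mid w]|\le\mathrm{Var}_\mu(u\mid w)^{1/2}/\mu(\alpha)$. The Poincaré inequality in the first $k$ coordinates therefore gives $\|u-\bar u\|=O(a^{-1})\|\nabla u\|$. With the Gaussian Poincaré inequality for $\bar u$, we obtain

$$\mathrm{Var}_\mu(u)^{1/2}\le\|\nabla\bar u\|+\|u-\bar u\|\le\big(\mu(\alpha)^{-1/2}+O(a^{-1})\big)\,\mu(\alpha|\nabla u|^2)^{1/2}.$$

Thus $K_\alpha\to1/A_{\mathcal C}(\ell)$, which proves the result. □
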